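# A Short Proof of the Minimax Physical-Resolution Law for Highly Coherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a learned dictionary contains a block of atoms at mutual distance of order $s$, the directions active in a new signal can be located only coarsely. Peng showed that, with $N$ calibration signals and sufficiently informative deployment data, the minimax diameter of a confidence set for these directions has order $\min\{s,(\sqrt N s^2)^{-1}\}$.

We give a short, self-contained proof of this theorem, including its three-term lower bound and the optimality of Peng's confidence correspondence. The upper bound comes from testing the fourth cumulant against two explicit quartic polynomials. The lower bound comes from a pointwise estimate of a conditional log-likelihood ratio. No invariant coordinates, tensor-orbit geometry, or expansion of the mixture density are needed.

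**Index Terms:** dictionary learning, coherent atoms, confidence sets, minimax rates, fourth-order cumulants

## 1. Introduction

A dictionary estimated from calibration signals is often reused to decide which atoms are present in a later deployment signal. If several atoms are nearly parallel, they can be rotated about their common direction with little effect on the calibration law. A confidence set for the active directions, called the *physical support*, must allow for such rotations.

Peng [1, Theorem 3.4] determined the resulting limit on resolution. For a coherent block of scale $s$, and with enough deployment data, the best worst-case expected diameter has order

$$
\delta(N,s)=s\wedge\frac{1}{\sqrt N\,s^2}. \tag{1}
$$

The proof in [1] passes through a system of invariant coordinates. Its upper bound linearizes the moment map at the collapsed block, proves that the linearization is injective, and controls the remainder. It then recovers the atoms using the stabilizer of a cubic tensor, the constant-rank theorem, and a polar decomposition. Its lower bound expands a Gaussian covariance mixture to third order, averages over active subsets, and bounds the remainder with derivative envelopes.

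This paper replaces those steps with three direct arguments.

1. We reveal the calibration coefficients up to a random permutation. The conditional log-density is then radial through second order, and Taylor's formula gives the $s^6$ bound on squared Hellinger distance.
2. We compare two dictionaries using two quartics built from the inverses of their coherent blocks. One locates the separated atom. The other bounds products of entries of the change-of-basis matrix between the blocks.
3. We read the distance between two physical supports from that matrix, without choosing a matching of atoms.

The theorem is obtained in full, and its interior compatibility hypothesis turns out to be unnecessary. No result of [1] is used as an input.

Three groups of earlier work are relevant.

- **Coherent dictionaries.** The model, the procedure, and the theorem are due to Peng [1], with a precursor in [2] based on the same invariant coordinates. We know of no other proof. We keep the elementary parts of that argument: the cumulant formula, the conditioning of the block, the coverage argument, and the three pairs of hypotheses in the lower bound. The later paper [3] treats $m$ arbitrary atoms at separation $\Delta$ and obtains the rate $N^{-1/2}\Delta^{-(m-1)}$ in the separated regime. Here that would be $N^{-1/2}s^{-q}$ with $q\ge4$, which does not give (1).
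- **Orbit recovery.** Agreement of low-order moments is known to force small divergence between Gaussian orbit mixtures [4, 5]. Fan, Sun, Wang, and Wu [6] expand the log-likelihood of such a mixture through a cumulant generating function. We use that device after reducing the calibration experiment to an orbit mixture.
- **Moment methods.** Testing moments against polynomials that vanish on the atoms is the idea behind Prony's method, and polynomial interpolation is central to [7]. Weighting by the squared whitened norm goes back to Cardoso [8]. Our contribution here is the choice of two polynomials that are sharp in $s$.

## 2. Model and Confidence Correspondence

This section recalls the setting of [1]. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 Coherent block and observation model

Fix $q\ge4$, $2\le r\le q-1$, and unit vectors $u$ and $a_0\ne\pm u$ in $\mathbb R^q$. Let $v_1,\dots,v_q$ be the unit vertices of a regular simplex in $U=u^\perp$, so that

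$$
\sum_jv_j=0,\qquad v_i^\top v_j=-\frac1{q-1}\quad(i\neq j),\qquad \sum_jv_jv_j^\top=\frac q{q-1}I_U. \tag{2}
$$

In particular, $\sqrt2\le\|v_i-v_j\|\le2$ for $i\ne j$, and every $y\in\mathbb R^q$ satisfies

$$
\|y\|^2=\frac{q-1}{q}\Big\|\sum_jy_jv_j\Big\|^2+\frac1q\Big(\sum_jy_j\Big)^2. \tag{3}
$$

A dictionary is a matrix $D=(B,a)$ with unit columns, where $B=(d_1,\dots,d_q)$ is the square coherent block and $a$ is the separated atom. It belongs to the *shell* of scale $s$ if, for some $b\in U$ and linear $L:U\to U$,

$$
\begin{gathered}
d_j=\sqrt{1-\|z_j\|^2}\,u+z_j,\qquad z_j=b+Lv_j,\qquad \|z_j\|\le C_0s,\\
\kappa_-s\le\sigma_{\min}(L)\le\sigma_{\max}(L)\le\kappa_+s,\qquad \|aa^\top-a_0a_0^\top\|_F\le C_as .
\end{gathered} \tag{4}
$$

The sign of $a$ is fixed by $a^\top a_0\ge0$.

The calibration data are $N$ independent copies of $Y=Dc+\zeta$. The noise is $\zeta\sim\mathcal N(0,\nu I_q)$. Each coordinate of $c$ is the product of a Bernoulli$(p)$ variable and a standard normal variable, and all these variables are independent.

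The deployment data are $T$ independent $\mathcal N(\mu,\sigma^2I_q)$ vectors with average $\bar Z$, independent of the calibration data. Their mean has one of two forms.

- **Block type:** $\mu=Bx$, where $x$ is supported on an $r$-element set $S\subset[q]$ and $x_j\in[\beta_-,\beta_+]$ for $j\in S$.
- **Separated type:** $\mu=\gamma a$, where $\gamma\in[\gamma_-,\gamma_+]$.

**Assumption 2.1 (Fixed ranges and small scale).** The parameter $p$ ranges over a compact subinterval of $(0,1/2)$. The ranges $[\nu_-,\nu_+]$, $[\sigma_-,\sigma_+]$, $[\beta_-,\beta_+]$, and $[\gamma_-,\gamma_+]$ are compact subintervals of $(0,\infty)$. The shell constants are positive and fixed, and there is a number $\lambda_\star\in(\kappa_-,\kappa_+)\cap(0,C_0)$. The scale $s\in(0,s_0]$ is known, and $s_0\le 1$ is a sufficiently small constant.

Smallness of $s_0$ is also required in [1, Sections S1.2.5 and S1.3.3]. We write $\mathfrak P(s)$ for the compact set of all parameters $\xi$, of both types. Constants implied by $\lesssim$, $\gtrsim$, and $\asymp$ may depend on the fixed quantities of this section, but never on $N$, $T$, $s$, or $\sigma_\pm$.

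### 2.2 Physical target and minimax diameter

The projective distance between unit vectors is

$$
d_{\rm pr}(d,d')=\sqrt{1-(d^\top d')^2}=\operatorname{dist}(d',\operatorname{span}d)=\tfrac1{\sqrt2}\|dd^\top-d'd'^\top\|_F .
$$

When $d^\top d'\ge0$, it lies between $\|d-d'\|/\sqrt2$ and $\|d-d'\|$. For small $s_0$, this applies to any two block atoms from the shell. With $g=d_{\rm pr}(u,a_0)>0$, we may also assume throughout the shell that

$$
\|d_j-u\|\le\sqrt2\,C_0s\le g/4,\qquad u^\top d_j\ge\tfrac12,\qquad d_{\rm pr}(u,a)\ge g/2. \tag{5}
$$

The target $\vartheta(\xi)$ consists of the type and the set of active lines. This set is $\{\operatorname{span}d_j:j\in S\}$ or $\{\operatorname{span}a\}$. The *physical distance* between two targets is the Hausdorff distance, under $d_{\rm pr}$, between their sets of lines. The corresponding diameter is $\operatorname{diam}_{\rm pr}$. The target space carries the Hausdorff topology on sets of lines and the discrete topology on types.

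Fix $\alpha_D,\alpha_T\in(0,1)$ with $\alpha=1-(1-\alpha_D)(1-\alpha_T)<1/2$. Let $\mathfrak H_\alpha$ consist of the measurable, nonempty, compact-valued procedures $\widehat C$ that cover $\vartheta(\xi)$ with probability at least $1-\alpha$ at every $\xi\in\mathfrak P(s)$. The minimax diameter is

$$
\mathcal R_{N,T}(s)=\inf_{\widehat C\in\mathfrak H_\alpha}\ \sup_{\xi\in\mathfrak P(s)}\mathbb E_\xi\operatorname{diam}_{\rm pr}(\widehat C).
$$

### 2.3 Peng's cross-dictionary correspondence

Let $M_2(\xi)$ and $K_4(\xi)$ be the second moment and fourth cumulant of $Y$. Take any estimators and deterministic radii for which

$$
\|\widehat M_2-M_2(\xi)\|_F\le\epsilon_{2,N},\qquad \|\widehat K_4-K_4(\xi)\|_F\le\epsilon_{K,N} \tag{6}
$$

holds with $\mathbb P_\xi$-probability at least $1-\alpha_D$ for every $\xi$, and for which $\epsilon_{2,N},\epsilon_{K,N}\lesssim N^{-1/2}$. Plug-in sample moments are one choice. Indeed, $\mathbb E\|Y\|^8$ is uniformly bounded, so Chebyshev's inequality applies to the second and fourth moments, and $K_4$ is a polynomial in these moments.

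A parameter $\xi$ is *retained* if it satisfies (6) and

$$
\|\bar Z-\mu(\xi)\|\le\tau,\qquad \tau=\sigma_+\sqrt{\chi^2_{q,1-\alpha_T}/T}, \tag{7}
$$

where $\chi^2_{q,1-\alpha_T}$ is the chi-square quantile. The correspondence $\widehat{\mathfrak C}$ is the set of targets of retained parameters, or a fixed singleton if nothing is retained. As in [1], constraint (6) may be omitted when $N$ is below a fixed threshold $N_0$.

## 3. Rotation, Quartic Stability, and Minimax Resolution

We first state one estimate for each side of (1), and then the resolution bounds that they imply. All proofs are in Section S1.

### 3.1 Calibration distance under a rotation of the block

Put $t=\lambda_\star s$. For $R\in O(U)$, let $D_R$ be the dictionary in the shell with

$$
d_j=\sqrt{1-t^2}\,u+tRv_j,\qquad a=a_0. \tag{8}
$$

Fix $p$ and $\nu$, and let $P_R$ be the resulting law of $Y$. We use the normalization $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

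**Lemma 3.1 (Sixth-order Hellinger bound).** *For every $R\in O(U)$,*

$$
H^2(P_I,P_R)\lesssim s^6\|R-I\|^2 .
$$

### 3.2 Quartic stability and the diameter upper bound

The fourth cumulant is a scalar multiple of $\Sigma_4(D)=\sum_{d\in D}d^{\otimes4}$, where the sum runs over all $q+1$ columns. The next lemma describes how closely this tensor determines the dictionary.

**Lemma 3.2 (Stability from the fourth-order tensor).** *Let $D=(B,a)$ and $D'=(B',a')$ belong to the shell, and put $\epsilon=\|\Sigma_4(D)-\Sigma_4(D')\|_F$. Then:*

*(i) $B$ is invertible and $\|B^{-1}\|\lesssim s^{-1}$;*

*(ii) $d_{\rm pr}(a,a')\lesssim\epsilon$;*

*(iii) the matrix $A=B^{-1}B'$ satisfies $|A_{ik}A_{jk}|\lesssim\epsilon s^{-3}$ for all $k$ and all $i\ne j$.*

Part (iii) explains the exponent in (1). If a column of $A$ has an entry of order one, its other entries are $O(\epsilon s^{-3})$. Block atoms differ by $O(s)$, so the corresponding atom of $B'$ is within $O(\epsilon s^{-2})$ of an atom of $B$.

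The deployment data supply that entry of order one. Their strength is measured by

$$
I_G=\frac{Tr^2\beta_-^2}{\sigma_+^2},\qquad I_S=\frac{T\beta_-^2s^2}{\sigma_+^2}.
$$

**Theorem 3.3 (Validity and diameter of the correspondence).** *Under Assumption 2.1, $\widehat{\mathfrak C}\in\mathfrak H_\alpha$. There are constants $C_G,C_S$ such that, for every realization of the data,*

$$
\operatorname{diam}_{\rm pr}(\widehat{\mathfrak C})\lesssim\delta(N,s)+s\,\mathbf 1\{I_S<C_S\}+\mathbf 1\{I_G<C_G\}. \tag{9}
$$

### 3.3 Lower bound and optimality

No valid procedure can avoid the three scales in (9). The following is Theorem 3.4 of [1].

**Theorem 3.4 (Minimax physical resolution).** *Under Assumption 2.1, there are constants $c_G,c_S>0$ such that*

$$
\mathcal R_{N,T}(s)\gtrsim\max\Big[\mathbf 1\{I_G\le c_G\},\ \ s\,\mathbf 1\{I_S\le c_S\},\ \ s\wedge\frac1{\sqrt N\,s^2}\Big]. \tag{10}
$$

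*If $I_G\ge C_G$ and $I_S\ge C_S$, then*

$$
\mathcal R_{N,T}(s)\asymp\sup_{\xi\in\mathfrak P(s)}\mathbb E_\xi\operatorname{diam}_{\rm pr}(\widehat{\mathfrak C})\asymp s\wedge\frac1{\sqrt N\,s^2}. \tag{11}
$$

**Remark 3.5 (Hypotheses not needed).** The statement in [1] also assumes that $a_0^\top\mu\in(\gamma_-,\gamma_+)$ for every block mean of the dictionaries (8). When this holds, $\gamma_-\le r\beta_-$, and our threshold $c_G$ can be taken to depend only on $\alpha$. The calculations in [1] take $a_0$ at angle $\pi/4$ from $u$, whereas the proof below allows any $a_0\neq\pm u$. It also makes no use of the constraint on $M_2$.

## 4. Conclusion

Both sides of the law (1) follow from elementary properties of the coherent block. The block is a basis whose inverse has norm $O(1/s)$, which provides the test polynomials for the upper bound. A randomly permuted combination of simplex vertices is centered and isotropic, which hides rotations through second order. The Fisher-information, deployment-assisted, and finite-bank results of [1] are separate statements that we neither use nor reprove.

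# Supplementary Material

## S1. Proofs

### S1.1 Conditioning on the unordered coefficients

We pass to a more informative experiment in which only the order of the block coefficients is hidden. Its likelihood ratio can be bounded pointwise.

*Proof of Lemma 3.1.* Let $\pi$ be a uniform permutation of $[q]$, independent of $(c,\zeta)$. Put

$$
W=\sum_{j=1}^qc_{\pi(j)}v_j,\qquad X=tRW+\zeta_U,
$$

where $\zeta_U$ is the projection of $\zeta$ onto $U$. Since the coefficients are exchangeable, $P_R$ is the law of

$$
X+\Big(\sqrt{1-t^2}\sum_{j=1}^qc_j+u^\top\zeta\Big)u+c_{q+1}a_0 .
$$

This vector is obtained from $(c,X)$ and the independent variable $u^\top\zeta$ by a map that does not involve $R$. Let $f_c$ be the density on $U$ of $tW+\zeta_U$ given $c$. Then $X$ has conditional density $f_c(R^\top y)$, and the data-processing inequality gives

$$
H^2(P_I,P_R)\le\mathbb E_c\int_U\Big(\sqrt{f_c(y)}-\sqrt{f_c(R^\top y)}\Big)^2dy. \tag{S1}
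$$

Fix $c$. By (3), the norm $\omega=\|W\|$ does not depend on $\pi$. Therefore

$$
f_c(y)\propto\exp\Big\{-\frac{\|y\|^2}{2\nu}+\Lambda\Big(\frac{ty}{\nu}\Big)\Big\},\qquad \Lambda(y)=\log\mathbb E_\pi e^{y^\top W}.
$$

The mean $\mathbb E_\pi c_{\pi(j)}$ does not depend on $j$, and $\mathbb E_\pi c_{\pi(i)}c_{\pi(j)}$ depends only on whether $i=j$. Hence (2) gives

$$
\nabla\Lambda(0)=\mathbb E_\pi W=0,\qquad \nabla^2\Lambda(0)=\mathbb E_\pi WW^\top=\rho I_U
$$

for some scalar $\rho$. At any point, a third derivative of $\Lambda$ in unit directions is a third central moment of $W$ under an exponentially tilted law. Its absolute value is thus at most $(2\omega)^3$. By Taylor's formula, the function $\psi(y)=\Lambda(y)-\rho\|y\|^2/2$ satisfies

$$
\|\nabla\psi(y)\|\le4\omega^3\|y\|^2\qquad(y\in U).
$$

The radial terms cancel in the likelihood ratio. The segment from $y$ to $R^\top y$ lies in the ball of radius $\|y\|$ about the origin, so

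$$
\left|\log\frac{f_c(y)}{f_c(R^\top y)}\right|
=\left|\psi\Big(\frac{ty}\nu\Big)-\psi\Big(\frac{tR^\top y}\nu\Big)\right|
\le4\Big(\frac{t\omega\|y\|}{\nu}\Big)^3\|R-I\|. \tag{S2}
$$

For positive numbers $f,\tilde f$, the inequality $1-e^{-x}\le x$ implies $(\sqrt f-\sqrt{\tilde f})^2\le\frac14(f+\tilde f)\log^2(f/\tilde f)$. Combining this with (S1) and (S2) yields

$$
H^2(P_I,P_R)\le8(t/\nu)^6\,\|R-I\|^2\;\mathbb E\big[\omega^6\|X\|^6\big].
$$

The expectation is uniformly bounded, because $\omega\le\sum_j|c_j|$ and $\|X\|\le\omega+\|\zeta\|$. ∎

### S1.2 Two test polynomials

For $q\times q$ matrices $J,J'$, consider the quartic $F(y)=(y^\top Jy)(y^\top J'y)$. Its sum over the columns of $D$ equals $\langle J\otimes J',\Sigma_4(D)\rangle$. By the Cauchy–Schwarz inequality,

$$
\Big|\sum_{d\in D}F(d)-\sum_{d\in D'}F(d)\Big|\le\epsilon\,\|J\|_F\|J'\|_F. \tag{S3}
$$

We choose $F$ so that most of the terms vanish.

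*Proof of Lemma 3.2.*

**(i) Conditioning of the block.** Given $y\in\mathbb R^q$, put $\bar y=\sum_jy_j$ and $v=\sum_jy_jv_j$. The component of $By$ along $u$ is $\bar y+O(s^2\|y\|)$, and its projection onto $U$ is $\bar yb+Lv$. Since $b$ is the average of the $z_j$, we have $\|b\|\le C_0s$. Thus

$$
|\bar y|\le\|By\|+O(s^2\|y\|),\qquad \kappa_-s\|v\|\le\|By\|+C_0s|\bar y|.
$$

By (3), $\|y\|\le\|v\|+|\bar y|\lesssim s^{-1}\|By\|+s^2\|y\|$. For small $s_0$, the last term can be absorbed into the left side.

**(ii) The separated atom.** Put $\eta=d_{\rm pr}(a,a')$. Taking $J'=I$ and $J$ arbitrary in (S3) gives $\|DD^\top-D'D'^\top\|_F\le\sqrt q\,\epsilon$. Hence $\|BB^\top-B'B'^\top\|\lesssim\epsilon+\eta$. Because $A$ is square, $A^\top A$ and $AA^\top$ have the same eigenvalues, and so

$$
\|A^\top A-I\|=\|AA^\top-I\|=\|B^{-1}(B'B'^\top-BB^\top)B^{-\top}\|\lesssim\frac{\epsilon+\eta}{s^2}.
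$$

The quadratic form $Q(y)=\|B^{-1}y\|^2-\|y\|^2$ therefore satisfies, for every $k$,

$$
Q(d_k)=0,\qquad |Q(d_k')|=|(A^\top A-I)_{kk}|\lesssim\frac{\epsilon+\eta}{s^2}. \tag{S4}
$$

Choose unit vectors $w\perp u$ and $m\perp a$ with

$$
w^\top a'=d_{\rm pr}(u,a')\ge g/2,\qquad m^\top a'=\eta .
$$

Both $|w^\top d_k|$ and $|w^\top d_k'|$ are at most $C_0s$. In particular,

$$
g/2\le(B^\top w)^\top B^{-1}a'\le\sqrt q\,C_0s\,\|B^{-1}a'\|,
$$

so $Q(a')\gtrsim s^{-2}$ for small $s_0$.

The first test polynomial is

$$
F_1(y)=Q(y)\,(w^\top y)(m^\top y).
$$

It vanishes on every column of $D$. On $D'$ we have $F_1(a')\gtrsim\eta s^{-2}$, while $|F_1(d_k')|\lesssim(\epsilon+\eta)s^{-1}$ by (S4). By (i), the right side of (S3) is $O(\epsilon s^{-2})$. Multiplying through by $s^2$, we obtain

$$
\eta\lesssim\epsilon+s(\epsilon+\eta).
$$

For small $s_0$, this gives $\eta\lesssim\epsilon$.

**(iii) The block.** Let $\ell_i(y)=(B^{-1}y)_i$ and $\ell_k'(y)=(B'^{-1}y)_k$. By (i), these linear forms have norm $O(s^{-1})$. For $i\ne j$, the second test polynomial is

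$$
F_2(y)=\ell_i(y)\,\ell_j(y)\,\ell_k'(y)\,(u^\top y).
$$

The factor $\ell_i\ell_j$ vanishes on every column of $B$, and $\ell_k'$ vanishes on every column of $B'$ except $d_k'$. At that column, $F_2(d_k')=A_{ik}A_{jk}\,u^\top d_k'$, with $u^\top d_k'\ge1/2$.

The polynomial $F_2$ is even and $O(s^{-3})$-Lipschitz on the unit ball, so $|F_2(a)-F_2(a')|\lesssim\eta s^{-3}$. Now (S3) and (ii) give

$$
|A_{ik}A_{jk}|\lesssim(\epsilon+\eta)s^{-3}\lesssim\epsilon s^{-3}. \qquad ∎
$$

### S1.3 Validity and diameter of the correspondence

After checking validity, we compare two retained parameters directly.

*Proof of Theorem 3.3.*

**Validity.** The true parameter satisfies (6) and (7) on independent events of probabilities at least $1-\alpha_D$ and $1-\alpha_T$. Coverage is therefore at least $1-\alpha$.

The retention conditions are jointly closed in $\xi$ and the statistic $(\widehat M_2,\widehat K_4,\bar Z)$. Since $\mathfrak P(s)$ is compact and $\vartheta$ is continuous, the retained targets form a compact set. The values of the statistic for which this set meets a given closed set form a closed set, being a projection along a compact factor. This includes the event that something is retained, so $\widehat{\mathfrak C}$ is measurable.

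**Type.** Let $\xi$ and $\xi'$ be retained. By (7),

$$
\|\mu-\mu'\|\le2\tau,\qquad \tau\asymp\frac{r\beta_-}{\sqrt{I_G}}=\frac{\beta_-s}{\sqrt{I_S}}. \tag{S5}
$$

Physical distances never exceed one, so we may assume $I_G\ge C_G$. If $\mu=Bx$ and $\mu'=\gamma'a'$, then (5) gives

$$
\|\mu-\mu'\|\ge\Big(\sum_jx_j\Big)\Big(d_{\rm pr}(u,a')-\max_j\|d_j-u\|\Big)\ge\frac{r\beta_-g}{4}.
$$

For large $C_G$, this contradicts (S5). The two parameters thus have the same type, and their physical distance is $O(s)$ by (4).

This proves (9) when $I_S<C_S$. It also proves (9) when $N<N_0$, since then $\delta(N,s)\asymp s$. In the remaining case it suffices to show that the distance is also $O(N^{-1/2}s^{-2})$.

**Fourth cumulant.** Cumulants add over independent summands, and Gaussian noise has zero fourth cumulant. Hence

$$
K_4=k_p\,\Sigma_4(D),\qquad k_p=3p(1-p)\gtrsim1.
$$

The columns have unit norm, so $\langle I\otimes I,K_4\rangle=(q+1)k_p$ and $|k_p-k_{p'}|\le\|K_4-K_4'\|_F$. The identity

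$$
k_p\{\Sigma_4(D)-\Sigma_4(D')\}=(K_4-K_4')-(k_p-k_{p'})\Sigma_4(D')
$$

and (6) show that Lemma 3.2 applies with $\epsilon\lesssim N^{-1/2}$. If both parameters have separated type, part (ii) of the lemma finishes the proof.

**Block supports.** Suppose that $\mu=Bx$ and $\mu'=B'x'$, with supports $S$ and $S'$. For large $C_S$, part (i) and (S5) give

$$
\|x-Ax'\|=\|B^{-1}(\mu-\mu')\|\le\beta_-/2 .
$$

Fix $i\in S$. Then $\sum_{k\in S'}A_{ik}x_k'\ge\beta_-/2$, so some $k\in S'$ has $A_{ik}\ge\beta_-/(2r\beta_+)$. By part (iii), $|A_{jk}|\lesssim\epsilon s^{-3}$ for every $j\ne i$. Since $d_k'=\sum_jA_{jk}d_j$,

$$
d_{\rm pr}(d_i,d_k')\le\Big\|d_k'-\Big(\sum_jA_{jk}\Big)d_i\Big\|\le\sum_{j\ne i}|A_{jk}|\,\|d_j-d_i\|\lesssim\frac{\epsilon}{s^2}.
$$

Thus every active line of $\xi$ is within $O(N^{-1/2}s^{-2})$ of an active line of $\xi'$. Exchanging $\xi$ and $\xi'$ bounds the Hausdorff distance. ∎

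### S1.4 Three two-point comparisons

We use the standard two-point argument for confidence sets (compare [9]), with pairs that follow [1].

*Proof of Theorem 3.4.* Suppose that $\xi_0$ and $\xi_1$ have targets at physical distance $\Delta$, and let $\mathrm{TV}$ be the total variation distance between their data laws. Under $\xi_0$, any $\widehat C\in\mathfrak H_\alpha$ contains both targets with probability at least $1-2\alpha-\mathrm{TV}$. Writing $\alpha'=\frac12-\alpha>0$, we conclude that

$$
\mathrm{TV}\le\alpha'\quad\Longrightarrow\quad\mathcal R_{N,T}(s)\ge\alpha'\Delta. \tag{S6}
$$

Fix $p$, $\nu$, and $\sigma=\sigma_+$. Let $\xi_0$ have dictionary $D_I$, support $[r]$, and all active coefficients equal to $\beta_-$. If $\xi_1$ has the same dictionary, Pinsker's inequality gives

$$
\mathrm{TV}\le\frac{\sqrt T\,\|\mu_0-\mu_1\|}{2\sigma_+}.
$$

**Changing the type.** Keep the dictionary and take $\mu_1=\gamma_-a_0$. Then $\Delta\ge g/2$ by (5). Since $\|\mu_0-\mu_1\|\le r\beta_-+\gamma_-$,

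$$
\mathrm{TV}\le\frac12\Big(1+\frac{\gamma_-}{r\beta_-}\Big)\sqrt{I_G}.
$$

For small $c_G$, (S6) gives the first term of (10).

**Changing the support.** Keep the dictionary and replace atom $r$ by atom $r+1$, with the same coefficient. For $j\le r$ we have $d_{\rm pr}(d_{r+1},d_j)\ge t\|v_{r+1}-v_j\|/\sqrt2\ge t$, so $\Delta\ge t$. Also $\|\mu_0-\mu_1\|\le2t\beta_-$, so $\mathrm{TV}\le\lambda_\star\sqrt{I_S}$. For small $c_S$, (S6) gives the second term.

**Rotating the block.** By (2), $v_1-v_2$ is orthogonal to $\bar v=v_1+\dots+v_r$. Since $\dim U\ge3$, there is a plane in $U\cap\bar v^\perp$ containing $v_1-v_2$. For $0<h\le1/2$, let $R$ rotate this plane and fix its orthogonal complement, with $\|R-I\|=h$. Obtain $\xi_1$ from $\xi_0$ by replacing $D_I$ with $D_R$.

Because $R\bar v=\bar v$, the two deployment laws coincide. Total variation is at most $H$, and $H^2$ is subadditive over products. Lemma 3.1 therefore gives

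$$
\mathrm{TV}\le\sqrt N\,H(P_I,P_R)\lesssim\sqrt N\,s^3h .
$$

On the other hand, $\|(R-I)(v_1-v_2)\|=h\|v_1-v_2\|\ge\sqrt2\,h$. Hence $\|Rv_i-v_i\|\ge h/\sqrt2$ for some $i\in\{1,2\}$. For $j\ne i$, we also have $\|Rv_i-v_j\|\ge\sqrt2-h\ge h/\sqrt2$. The active atom $i$ of $D_R$ is thus at projective distance at least $th/2$ from every block atom of $D_I$, and $\Delta\ge th/2$.

Take

$$
h=h_0\min\{1,(\sqrt N\,s^3)^{-1}\},
$$

where the constant $h_0\le1/2$ is small enough that $\mathrm{TV}\le\alpha'$. Then (S6) gives $\mathcal R_{N,T}(s)\gtrsim sh\asymp\delta(N,s)$, which completes the proof of (10).

Finally, if $I_G\ge C_G$ and $I_S\ge C_S$, then (10) and Theorem 3.3 give

$$
\delta(N,s)\lesssim\mathcal R_{N,T}(s)\le\sup_{\xi\in\mathfrak P(s)}\mathbb E_\xi\operatorname{diam}_{\rm pr}(\widehat{\mathfrak C})\lesssim\delta(N,s).
$$

This is (11). ∎
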